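# A short convergence proof for a linear finite-difference approximation of Randers distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonnans, Bonnet and Mirebeau showed that Randers distances, from a boundary or from a point, are limits of logarithms of solutions to a linear scheme on Cartesian grids of dimension 2 and 3. We give a short proof of their convergence theorems, for metrics with Lipschitz coefficients on bounded connected $C^1$ domains. The lower bound comes from a smoothed distance function, and the upper bound from one explicit barrier moved along a path. No viscosity solution theory is needed. The proof is also quantitative: with grid scale $h$ and relaxation parameter $h^{2/3}$, the error is $O(h^{1/3}|\ln h|^{1/2})$ on compact subsets of the domain, for interior point sources and for Lipschitz boundary data.

## 1 Introduction

In Randers geometry, the cost of a displacement is a Riemannian length corrected by a linear form, so that a path and its reverse may have different lengths. Bonnans, Bonnet and Mirebeau [7] compute the resulting distances by solving a linear system and taking a logarithm, in the spirit of Varadhan's formula [16] and of the heat method [10]. The purpose of this paper is to simplify their convergence analysis.

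We first describe the setting. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected open set with $C^1$ boundary, and let

$$\mathcal F_x(v):=|v|_{M(x)}+\langle\omega(x),v\rangle,\qquad |\omega(x)|_{M(x)^{-1}}<1 .$$

Here $|v|_M^2:=\langle v,Mv\rangle$, and the positive definite matrices $M$ and the vectors $\omega$ are Lipschitz on $\overline\Omega$. We denote by $\operatorname{dist}(y,x)$ the infimum of the length $\int\mathcal F_\gamma(\gamma')$ over Lipschitz paths $\gamma$ from $y$ to $x$ in $\overline\Omega$. For $g\in C(\partial\Omega)$, let

$$\mathbf d_g(x):=\min_{p\in\partial\Omega}\ g(p)+\operatorname{dist}(p,x).$$

The dual metric has the form $\mathcal F^*_x(\xi)=|\xi|_{A(x)}+\langle b(x),\xi\rangle$, and $D:=A-bb^\top$ is positive definite, see §2. The scheme discretizes the equation

$$u+2\varepsilon\langle b,\nabla u\rangle-\varepsilon^2\operatorname{Tr}(D\nabla^2u)=0. \tag{1}$$

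Its definition rests on a theorem of Selling [15, 9]. For each $x$ there is a basis $v_1,\dots,v_d$ of $\mathbb Z^d$ such that, with $v_0:=-v_1-\dots-v_d$, the numbers $\rho_{ij}:=-\langle v_i,D(x)v_j\rangle$, $i\ne j$, are non-negative. Define offsets $e_{ij}\in\mathbb Z^d$ by $\langle e_{ij},v_k\rangle=\delta_{ik}-\delta_{jk}$, and let $E(x):=\{e_{ij};\,i\ne j\}$. Set $\rho_e(x):=\rho_{ij}$ if $e=e_{ij}$, and $\rho_e(x):=0$ if $e\notin E(x)$. Selling's formula is

$$D(x)=\frac12\sum_e\rho_e(x)\,ee^\top, \tag{2}$$

where the factor $\frac12$ appears because each offset is counted along with its opposite.

Let $\Omega_h:=\Omega\cap h\mathbb Z^d$ and $\overline\Omega_h:=\Omega_h\cup\partial\Omega$. For $x\in\Omega_h$, let $h_x^e\in\,]0,h]$ be the least $t>0$ such that $x+te\in\overline\Omega_h$, and define

$$\delta^eu(x):=\frac{u(x+h_x^ee)-u(x)}{h_x^e},\qquad \overline\delta^e:=\frac{\delta^e-\delta^{-e}}2,\qquad \Delta^e:=\frac{2(\delta^e+\delta^{-e})}{h_x^e+h_x^{-e}} .$$

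The scheme of [7] is

$$Lu:=u+\frac12\sum_e\rho_e\Big(2\varepsilon\langle D^{-1}b,e\rangle\,\overline\delta^eu-\varepsilon^2\Delta^eu\Big).$$

**Theorem 1.1.** *Let $K\subset\Omega$ be compact. There are $C,c>0$, depending only on $\Omega$, $\mathcal F$ and $K$, with the following property. Let $0<\varepsilon\le c$ and $0<h\le c\varepsilon$, and set*

$$\tau:=\sqrt{\varepsilon|\ln\varepsilon|}+h/\varepsilon .$$

*Then for all $x,y\in K\cap\Omega_h$, each problem below has a unique solution, which is positive at $x$ and obeys the stated estimate.*

*(i) (Boundary source) If $g\in C(\partial\Omega)$, $Lu=0$ on $\Omega_h$, and $u=\exp(-g/\varepsilon)$ on $\partial\Omega$, then*

$$|-\varepsilon\ln u(x)-\mathbf d_g(x)|\le C\tau+\operatorname{osc}_g(C\tau),$$

*where $\operatorname{osc}_g(t):=\max\{|g(p)-g(q)|;\ p,q\in\partial\Omega,\ |p-q|\le t\}$.*

*(ii) (Point source) If $Lu=0$ on $\Omega_h\setminus\{y\}$, $u(y)=1$, and $u=0$ on $\partial\Omega$, then*

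$$|-\varepsilon\ln u(x)-\operatorname{dist}(y,x)|\le C(\tau+\varepsilon|\ln h|).$$

*(iii) (Inverse matrix) If $LG=\mathbb 1_{\{y\}}$ on $\Omega_h$ and $G=0$ on $\partial\Omega$, then*

$$|-\varepsilon\ln G(x)-\operatorname{dist}(y,x)|\le C(\tau+\varepsilon|\ln h|).$$

Thus (i) gives locally uniform convergence as $(\varepsilon,h/\varepsilon)\to0$, and so do (ii) and (iii) if in addition $\varepsilon\ln h\to0$. These statements are Theorems 3.18, 4.1 and 4.2 of [7], where $\partial\Omega$ is assumed to be $W^{3,\infty}$. For $\varepsilon=h^{2/3}$, and $g$ Lipschitz in (i), all three errors are $O(h^{1/3}|\ln h|^{1/2})$.

**Contributions.** To our knowledge, the only earlier proof is that of [7]. It treats boundary sources by the method of half-relaxed limits [4], together with the strong comparison theorem of Barles and Rouy [3]. For a point source, it applies that result outside a small ball, and glues four sub-solutions across three overlap regions. A covering argument then gives uniformity with respect to the source.

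Here all three results follow from one lower bound (Proposition 3.4) and one local upper bound (Proposition 3.6). The latter uses a barrier which is radial for the Randers norm frozen at its center. This barrier is valid down to the grid scale, and it also has the sharp decay rate. It can therefore be used to leave the boundary, to leave a point source, and to travel along a path. Viscosity theory, gluing and covering all disappear, and error estimates come at no extra cost. No lemma of [7] is assumed.

**Outline.** Section 2 collects elementary geometric facts. The two bounds and part (i) are proved in §3, and parts (ii) and (iii) in §4. Appendix A proves the required properties of Selling's decomposition.

**Remark 1.2 (Origin of the ideas).** Barrier proofs for the continuous problem go back to Varadhan [16]. Berti and Magnanini [5] obtain rates for the Euclidean distance from radial barriers, including barriers centered outside the domain. Smoothing a sub-solution is a standard way to get one-sided error bounds [12, 2], and it is applied to Varadhan's formula in [6]. Our propagation along a path is a version of the classical Harnack chain. From [7] we take the power and exponential profiles, which we multiply rather than glue, and the subtraction of a constant to enforce a boundary condition. We also take from [7] the use of the regularity and spanning properties of Selling's weights near the source, and the normalization relating (ii) and (iii).

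**Remark 1.3 (Correspondence with [7]).** Numbered references to [7] are to its preprint of June 2021. There, $\mathbf d_g$ is defined in (4) and (14), and is also referred to as the viscosity solution of the eikonal equation. That characterization is classical [1, Ch. V], does not involve the scheme, and is not used here. The value $G(x)$ in (iii) is the entry of the inverse matrix of $L$ in row $x$ and column $y$. In [7, §4.5] the source index is written first.

**Conventions and notations.** The set $K$ is fixed. The letters $C,c$ denote positive constants which depend only on $\Omega,\mathcal F,K$ and may change from line to line, and likewise for the constants in $O(\cdot)$. Both $\varepsilon$ and $h/\varepsilon$ are always assumed smaller than a suitable such constant. We write $\mathbb B(y,r)$ for the closed Euclidean ball. For $u\ge0$ we write $\mathbf u:=-\varepsilon\ln u\in\,]-\infty,\infty]$.

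## 2 Preliminaries on Randers geometry

### 2.1 The Hamiltonian

Let $M_\omega:=M-\omega\omega^\top$, which is positive definite. The unit ball of $\mathcal F_x$ is the ellipsoid

$$\{v;\ |v|_{M_\omega}^2+2\langle\omega,v\rangle\le1\}=b+A^{1/2}\,\mathbb B(0,1),\qquad b:=-M_\omega^{-1}\omega,\quad A:=(1-\langle\omega,b\rangle)M_\omega^{-1}.$$

Hence $\mathcal F^*_x(\xi):=\max\{\langle\xi,v\rangle;\ \mathcal F_x(v)\le1\}$ equals $|\xi|_A+\langle b,\xi\rangle$, and $A,b$ are Lipschitz. The matrix $D$ is positive definite because $|\xi|_D^2=\mathcal F_x^*(\xi)\mathcal F_x^*(-\xi)$. The Hamiltonian associated with (1) factorizes:

$$H_x(\xi):=|\xi|^2_{D(x)}+2\langle b(x),\xi\rangle-1=\big(\mathcal F_x^*(\xi)-1\big)\big(1+\mathcal F_x^*(-\xi)\big). \tag{3}$$

### 2.2 Inward displacement and smoothing

**Lemma 2.1.** *There is a smooth compactly supported vector field $\nu$, vanishing on $K$, such that $T_\eta(x):=x+\eta\nu(x)$ satisfies, for all small $\eta>0$,*

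$$\mathbb B(T_\eta x,\eta)\subset\Omega\quad(x\in\overline\Omega),\qquad\qquad \mathbb B(T_{-\eta}\,p,\eta)\cap\overline\Omega=\emptyset\quad(p\in\partial\Omega).$$

*Moreover $\operatorname{dist}(x,y)\le C|x-y|$ for all $x,y\in\overline\Omega$.*

*Proof.* Write $\Omega=\{\chi>0\}$, where $\chi$ is $C^1$ and $\nabla\chi\neq0$ on $\partial\Omega$. Choose $\nu$ vanishing on $K$ and within $\frac12$ of $2\nabla\chi/|\nabla\chi|$ on $\partial\Omega$. For $x$ near $\partial\Omega$ and $|z|\le1$, the function $t\mapsto\chi(x+t(\nu(x)+z))$ is strictly increasing on a fixed neighborhood of $0$. This proves the claims on balls, the first one being obvious for $x$ away from $\partial\Omega$.

If $\eta:=2|x-y|$ is small, then $T_\eta y\in\mathbb B(T_\eta x,\eta)$. The polygonal line $x,T_\eta x,T_\eta y,y$ then lies in $\overline\Omega$ and has length $O(\eta)$. By compactness and connectedness it follows that $\operatorname{dist}$ is bounded, which handles distant pairs. □

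Call $f:\overline\Omega\to\mathbb R$ *admissible* if $f(x)-f(y)\le\operatorname{dist}(y,x)$ for all $x,y$. By the triangle inequality, $\mathbf d_g$ and $\operatorname{dist}(y,\cdot)$ are admissible.

**Lemma 2.2.** *If $f$ is admissible and $\eta>0$ is small, there is a function $f_\eta$, smooth near $\overline\Omega$, such that on $\overline\Omega$*

$$|f_\eta-f|\le C\eta,\qquad \mathcal F_x^*(\nabla f_\eta(x))\le1+C\eta,\qquad \|\nabla^2f_\eta\|\le C/\eta .$$

*Proof.* By Lemma 2.1, $f$ is $C$-Lipschitz. Wherever it is differentiable in $\Omega$, one has $\langle\nabla f(x),v\rangle\le\mathcal F_x(v)$ for all $v$, that is, $\mathcal F^*_x(\nabla f(x))\le1$. Let $f_\eta:=(f*\zeta_\eta)\circ T_\eta$, where $\zeta_\eta$ is a standard mollifier supported in $\mathbb B(0,\eta)$. It is well defined by Lemma 2.1, and the first and third bounds are the usual ones for a mollified Lipschitz function. Up to $O(\eta)$, the vector $\nabla f_\eta(x)$ is an average of $\nabla f$ over points within $C\eta$ of $x$. The second bound follows, since $\mathcal F_x^*(\xi)$ is convex in $\xi$ and Lipschitz in $x$. □

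## 3 Analysis of the scheme

### 3.1 Monotonicity

The next lemma is proved in Appendix A. Parts (b) and (c) are needed only in §4.

**Lemma 3.1 (Stencils).** *There is a constant $c_0>0$ such that for all $x,x'\in\overline\Omega$:*

*(a) $|e|\le C$ and $\rho_e(x)\le C$ for all $e\in E(x)$;*

*(b) every $z\in\mathbb Z^d$ is a sum of at most $C|z|$ offsets $e$ with $\rho_e(x)\ge c_0$;*

*(c) $|\rho_e(x)-\rho_e(x')|\le C|x-x'|$ for all $e\in\mathbb Z^d$.*

The *neighbors* of $x\in\Omega_h$ are the points $x+h_x^ee$, $e\in E(x)$. The segments joining $x$ to its neighbors form a set $S_x\subset\overline\Omega\cap\mathbb B(x,Ch)$. Collecting terms gives

$$Lu(x)=u(x)+\sum_e\beta_e(x)\big(u(x)-u(x+h_x^ee)\big),\qquad \beta_e:=\frac{\rho_e}{h_x^e}\Big(\frac{2\varepsilon^2}{h_x^e+h_x^{-e}}-\varepsilon\langle D^{-1}b,e\rangle\Big). \tag{4}$$

If $S_x$ misses $\partial\Omega$, then $h_x^e=h$ for all $e\in E(x)$, because the offsets are primitive: $\langle e_{ij},v_i\rangle=1$. Since $h/\varepsilon$ is small, we obtain

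$$\beta_e(x)\ge\frac{\rho_e(x)\,\varepsilon^2}{2h^2}\ge0\quad\text{always},\qquad\quad 1+\sum_e\beta_e(x)\le\frac{C\varepsilon^2}{h^2}\quad\text{if }S_x\cap\partial\Omega=\emptyset. \tag{5}$$

**Lemma 3.2 (Maximum principle).** *Let $X\subset\Omega_h$. If $Lu\ge0$ on $X$, and $u\ge0$ at those neighbors of points of $X$ which lie outside $X$, then $u\ge0$ on $X$.*

*Proof.* At a negative minimum of $u$ over $X$, (4) would give $Lu\le u<0$. □

In particular, the square linear systems in Theorem 1.1 have unique solutions, and these are non-negative.

### 3.2 Exponential test functions and the lower bound

Define $\mathcal S\psi:=-\exp(\psi/\varepsilon)\,L[\exp(-\psi/\varepsilon)]$.

**Lemma 3.3 (Consistency).** *Let $x\in\Omega_h$ and let $\psi$ be $C^2$ near $S_x$. Assume that $|\nabla\psi|\le P_1$ and $\|\nabla^2\psi\|\le P_2$ on $S_x$, where $1\le P_1\le\varepsilon/h$. Then*

$$|\mathcal S\psi(x)-H_x(\nabla\psi(x))|\le C\big(\varepsilon P_2+hP_1^3/\varepsilon\big).$$

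*Proof.* Let $\mathcal E:=\varepsilon P_2+hP_1^3/\varepsilon$. Fix $e\in E(x)$, and set $\alpha_e:=\langle\nabla\psi(x),e\rangle$ and

$$\varphi(t):=\exp\big((\psi(x)-\psi(x+te))/\varepsilon\big),\qquad -h_x^{-e}\le t\le h_x^e .$$

On this interval $\varphi=1+O(hP_1/\varepsilon)$ and $\partial_e\psi(x+te)=\alpha_e+O(hP_2)$. Since $h\le hP_1\le\varepsilon$,

$$\varepsilon\varphi'=-(\partial_e\psi)\varphi=-\alpha_e+O(\mathcal E),\qquad \varepsilon^2\varphi''=\big((\partial_e\psi)^2-\varepsilon\,\partial_e^2\psi\big)\varphi=\alpha_e^2+O(\mathcal E).$$

By Taylor's formula, the differences $\overline\delta^e$ and $\Delta^e$ of $\exp((\psi(x)-\psi)/\varepsilon)$ at $x$ are convex combinations of values of $\varphi'$ and of $\varphi''$ respectively, even when $h_x^e\ne h_x^{-e}$. Therefore

$$\mathcal S\psi(x)=-1+\frac12\sum_e\rho_e\big(2\langle D^{-1}b,e\rangle\alpha_e+\alpha_e^2\big)+O(\mathcal E),$$

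and (2) gives the result. □

**Proposition 3.4 (Lower bound).** *Let $f$ be admissible and let $X\subset\Omega_h$. If $u\ge0$ satisfies $Lu=0$ on $X$ and $\mathbf u\ge f$ on $\overline\Omega_h\setminus X$, then $\mathbf u\ge f-C\tau$ on $\overline\Omega_h$.*

*Proof.* Adding the same constant to $f$ and $\mathbf u$, we may assume $|f|\le C$. Let $\psi:=(1-\lambda\tau)f_{\sqrt\varepsilon}$, where $\lambda$ is a large constant and $\lambda\tau\le1$. By Lemma 2.2, $\mathcal F_x^*(\nabla\psi)\le1-(\lambda-C)\tau$. Hence $H_x(\nabla\psi)\le-(\lambda-C)\tau$ by (3). Lemma 3.3, with $P_1=C$ and $P_2=C/\sqrt\varepsilon$, gives

$$\mathcal S\psi\le-(\lambda-C)\tau+C\tau,$$

with constants independent of $\lambda$. Fix $\lambda$ so that the right side is negative. Then $L[\exp(-\psi/\varepsilon)]\ge0$ on $\Omega_h$.

Now $|\psi-f|\le C_1\tau$ for a constant $C_1$. Thus $u\le\exp((C_1\tau-\psi)/\varepsilon)$ outside $X$, and hence on $X$ by Lemma 3.2. It follows that $\mathbf u\ge f-2C_1\tau$. □

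### 3.3 The barrier

The center $y$ of the barrier may lie outside $\overline\Omega$. In that case $\mathcal F_y$, $\mathcal F^*_y$ and $H_y$ are evaluated at a nearest point $\bar y\in\overline\Omega$. Note that $|x-\bar y|\le2|x-y|$ for all $x\in\overline\Omega$.

**Lemma 3.5.** *There is a constant $\mu\ge1$ with the following property. Let $y\in\mathbb R^d$, let $R>0$ satisfy $\theta:=\mu(R+h/\varepsilon)\le1$, and define*

$$N(x):=\mathcal F_y(x-y),\qquad w(t):=t^{-\mu}\exp\big(-(1+\theta)t/\varepsilon\big).$$

*If $x\in\Omega_h$ and $\mu^2h\le N(x)\le R$, then $N(x)/2\le N\le2N(x)$ on $S_x$, and $L[w\circ N](x)\le0$.*

*Proof.* In this proof $C$ and $c$ do not depend on $\mu$. Let $t:=N(x)$. On $S_x$ one has $|N-t|\le Ch\le Ct/\mu^2$, which gives the first claim for large $\mu$.

We must show that $\mathcal S\psi(x)\ge0$, where $\psi:=(1+\theta)N+\mu\varepsilon\ln N$. One has $\nabla\psi(x)=\kappa\xi$, where

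$$\xi:=\nabla N(x),\qquad \kappa:=1+\mu\sigma,\qquad \sigma:=R+\frac h\varepsilon+\frac\varepsilon t .$$

Since $\xi$ is a gradient of the norm $\mathcal F_y$, it satisfies $\mathcal F_y^*(\xi)=1$, and thus $\mathcal F_y^*(-\xi)\ge c$. By (3) and the Lipschitz regularity of the coefficients,

$$H_x(\kappa\xi)\ \ge\ H_y(\kappa\xi)-CR\kappa^2\ \ge\ c\,\mu\sigma\kappa-CR\kappa^2 .$$

By homogeneity, $|\nabla N|\le C$ and $\|\nabla^2N\|\le C/N$. We may therefore take $P_1=C\kappa$ and $P_2=C\kappa/t$ in Lemma 3.3. Its hypothesis holds for large $\mu$, because $\kappa\le2+\mu\varepsilon/t$ implies $h\kappa/\varepsilon\le3/\mu$. We obtain

$$\frac{\mathcal S\psi(x)}\kappa\ \ge\ c\,\mu\sigma-C\Big(R\kappa+\frac\varepsilon t+\frac{h\kappa^2}\varepsilon\Big).$$

Finally, $\mu R\le1$ and $\mu^2h\le t$ give

$$R\kappa\le2R+\frac\varepsilon t,\qquad \frac{h\kappa^2}\varepsilon\le\frac{8h}\varepsilon+\frac{2\mu^2h\varepsilon}{t^2}\le\frac{8h}\varepsilon+\frac{2\varepsilon}t .$$

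Hence $\mathcal S\psi(x)\ge(c\mu-8C)\sigma\kappa$, which is non-negative for large $\mu$. □

From now on, a *super-solution* is a function $u:\overline\Omega_h\to[0,\infty[$ such that $Lu\ge0$ on $\Omega_h$.

**Proposition 3.6 (Local upper bound).** *There is a constant $\Lambda\ge1$ with the following property. Let $u$ be a super-solution, let $y\in\mathbb R^d$, and let $\Lambda h\le s\le r\le1/\Lambda$. Assume that $\mathbf u\le m$ on $\Omega_h\cap\mathbb B(y,s)$ and on $\partial\Omega\cap\mathbb B(y,\Lambda r)$, where either set may be empty. Then for all $x\in\Omega_h\cap\mathbb B(y,r)$,*

$$\mathbf u(x)\le m+\mathcal F_y(x-y)+C\Big(r^2+\frac{rh}\varepsilon+\varepsilon\ln\frac{2r}s\Big).$$

*Proof.* We may assume that $m$ is finite. Let $a\ge1$ be a constant such that $|v|/a\le\mathcal F_y(v)\le a|v|$ for all $y,v$. Set $\Lambda:=4a^2\mu^2$, $s':=s/a$ and $R:=2ar$, so that $s'\ge\mu^2h$ and $\mu(R+h/\varepsilon)\le1$. With the notation of Lemma 3.5, define

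$$X:=\{x\in\Omega_h;\ s'<N(x)<R\},\qquad \underline u:=\exp(-m/\varepsilon)\,\frac{w\circ N-w(R)}{w(s'/2)} .$$

By that lemma, and since $L1=1$, one has $L\underline u\le0$ on $X$.

Let $z\notin X$ be a neighbor of a point of $X$. Then $s'/2\le N(z)\le2R$. If $N(z)\ge R$, then $\underline u(z)\le0\le u(z)$. Otherwise $z$ belongs to $\Omega_h\cap\mathbb B(y,s)$ or to $\partial\Omega\cap\mathbb B(y,\Lambda r)$, and $\underline u(z)\le\exp(-m/\varepsilon)\le u(z)$. Hence $\underline u\le u$ on $X$ by Lemma 3.2.

Now let $x\in\Omega_h\cap\mathbb B(y,r)$, so that $N(x)\le R/2$. If $N(x)\le s'$, then $\mathbf u(x)\le m$. Otherwise $x\in X$ and $w(R)\le w(N(x))/2$. Taking logarithms in $\underline u(x)\le u(x)$ yields

$$\mathbf u(x)\le m+(1+\theta)N(x)+\varepsilon\ln2+\mu\varepsilon\ln(R/s').$$

This is the claimed bound, since $\theta N(x)\le Cr(r+h/\varepsilon)$ and $R/s'=2a^2r/s$. □

### 3.4 Convergence for boundary sources

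We now iterate Proposition 3.6 along a path, with steps of size comparable to $\ell$, where

$$\ell:=\sqrt{\varepsilon|\ln\varepsilon|},\qquad T:=T_{\Lambda\ell},\qquad U(y):=\max\{\mathbf u(x);\ x\in\Omega_h\cap\mathbb B(y,\varepsilon)\}.$$

**Proposition 3.7 (Propagation).** *If $u$ is a super-solution, $p\in\overline\Omega$ and $x\in K\cap\Omega_h$, then*

$$\mathbf u(x)\le U(Tp)+\operatorname{dist}(p,x)+C\tau .$$

*Proof.* Take a path from $p$ to $x$ in $\overline\Omega$ of length at most $\operatorname{dist}(p,x)+\ell$, and let $\gamma$ be its image under $T$. The map $T$ multiplies lengths by at most $1+C\ell$, and it fixes $x$. Thus $\gamma$ joins $Tp$ to $x$ and has length at most $\operatorname{dist}(p,x)+C\ell$.

Cut $\gamma$ into $n\le C/\ell$ arcs $\gamma_k$ of Euclidean length at most $\ell/2$, and let $y_k,y_{k+1}$ be the endpoints of $\gamma_k$. By Lemma 2.1, the ball $\mathbb B(y_k,\Lambda\ell)$ misses $\partial\Omega$. Also $\mathbb B(y_{k+1},\varepsilon)\subset\mathbb B(y_k,\ell)$. Apply Proposition 3.6 at $y_k$, with $s=\varepsilon$, $r=\ell$ and $m=U(y_k)$. Since both $\varepsilon$ and $\varepsilon\ln(2\ell/\varepsilon)$ are at most $\ell^2$, we get

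$$U(y_{k+1})\le U(y_k)+\mathcal F_{y_k}(y_{k+1}-y_k)+C\ell\tau .$$

Moreover

$$\mathcal F_{y_k}(y_{k+1}-y_k)\le\int\mathcal F_{y_k}(\gamma_k')\le\operatorname{length}(\gamma_k)+C\ell^2 .$$

Summing over $k$, and using $\mathbf u(x)\le U(x)$, completes the proof. □

*Proof of Theorem 1.1 (i).* The function $\mathbf d_g$ is admissible, and $\mathbf d_g\le g=\mathbf u$ on $\partial\Omega$. Proposition 3.4 with $X=\Omega_h$ gives $\mathbf u\ge\mathbf d_g-C\tau$.

Conversely, let $p\in\partial\Omega$ attain the minimum defining $\mathbf d_g(x)$. Set

$$s:=\Lambda\ell,\qquad y:=T_{-s}\,p,\qquad r:=(2\|\nu\|_\infty+1)s .$$

The ball $\mathbb B(y,s)$ misses $\Omega$ by Lemma 2.1, and $\mathbb B(y,\Lambda r)$ lies within $C\ell$ of $p$. Proposition 3.6 therefore applies with $m=g(p)+\operatorname{osc}_g(C\ell)$. Since $\mathbb B(Tp,\varepsilon)\subset\mathbb B(y,r)$, it gives

$$U(Tp)\le g(p)+\operatorname{osc}_g(C\ell)+C\ell .$$

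By Proposition 3.7, $\mathbf u(x)\le\mathbf d_g(x)+\operatorname{osc}_g(C\tau)+C\tau$. □

**Remark 3.8 (The continuous equation).** Let $u\in C^2(\Omega)\cap C(\overline\Omega)$ solve (1) with boundary values $\exp(-g/\varepsilon)$. Such a solution exists if $\Omega$ satisfies an exterior sphere condition [11, Theorem 6.13], as it does in [7]. The proofs of this section apply with $h=0$, $\Omega_h=\Omega$ and $S_x=\{x\}$. Lemma 3.2 becomes the weak maximum principle on an open set $X$, with $\partial X$ in place of the outside neighbors. Lemma 3.3 follows from the identity $\mathcal S\psi=H(\nabla\psi)-\varepsilon\operatorname{Tr}(D\nabla^2\psi)$. Estimate (i) thus holds for $u$ with $\tau=\ell$, which is the Varadhan formula of [7, Theorem 2.12] with a rate.

## 4 Point sources and the inverse matrix

It remains to pass from one grid point to a ball of radius $\Lambda h$, beyond which the barrier applies. This takes a bounded number of steps of the stencil.

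**Lemma 4.1.** *If $u$ is a super-solution and $y\in K\cap\Omega_h$, then $U(y)\le\mathbf u(y)+C\varepsilon|\ln h|$.*

*Proof.* Let $x\in\Omega_h\cap\mathbb B(y,\Lambda h)$. By Lemma 3.1 (b), there are points $x=x_0,\dots,x_n=y$, with $n\le C$, such that $x_{k+1}=x_k+he_k$ and $\rho_{e_k}(y)\ge c_0$. They all lie within $Ch$ of $y$. Hence they belong to $\Omega_h$, the sets $S_{x_k}$ miss $\partial\Omega$, and $\rho_{e_k}(x_k)\ge c_0/2$ by Lemma 3.1 (c). Since $Lu(x_k)\ge0$ and $u\ge0$, formula (4) gives

$$\Big(1+\sum_e\beta_e(x_k)\Big)u(x_k)\ge\beta_{e_k}(x_k)\,u(x_{k+1}).$$

By (5), $u(x_k)\ge c\,u(x_{k+1})$. Thus $\mathbf u\le\mathbf u(y)+C\varepsilon$ on $\Omega_h\cap\mathbb B(y,\Lambda h)$. The ball $\mathbb B(y,\Lambda\varepsilon)$ misses $\partial\Omega$, so Proposition 3.6 with $s=\Lambda h$ and $r=\varepsilon$ gives the result. □

*Proof of Theorem 1.1 (ii) and (iii).* By Lemma 3.2, and since $L1=1$, one has $0\le G\le1$. By (4) and (5), $1=LG(y)\le C\varepsilon^2h^{-2}G(y)$. Hence $G(y)>0$ and

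$$|\varepsilon\ln G(y)|\le C\varepsilon|\ln h|. \tag{6}$$

The solution in (ii) is therefore $u=G/G(y)$, which is a super-solution with $\mathbf u(y)=0$.

Apply Proposition 3.4 with $f=\operatorname{dist}(y,\cdot)$ and $X=\Omega_h\setminus\{y\}$, noting that $\mathbf u=\infty$ on $\partial\Omega$. Apply also Proposition 3.7 with $p=y=Ty$, followed by Lemma 4.1. Together these give

$$\operatorname{dist}(y,x)-C\tau\ \le\ \mathbf u(x)\ \le\ \operatorname{dist}(y,x)+C(\tau+\varepsilon|\ln h|).$$

This is (ii), and (iii) follows by (6). □

## 5 Conclusions

The convergence theorems of [7] follow from the discrete maximum principle, applied to a smoothed distance and to the barrier of Lemma 3.5. Each term of the error bound has a visible origin. The term $h/\varepsilon$ comes from the finite differences. The term $\sqrt{\varepsilon|\ln\varepsilon|}$ balances the cost of freezing the metric against that of restarting the barrier. The term $\varepsilon|\ln h|$ is the cost of leaving a single grid point. We do not claim that the resulting exponent $1/3$ is optimal. It bounds the error on the solution, whereas the order $2/3$ found in [7] measures the consistency error on smooth functions.

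## A Three properties of Selling's decomposition

The facts in Lemma 3.1 are known, see [7, Appendix B] and also [8], and we give a direct proof. It uses the interpretation of squared lengths as cuts in a weighted graph, as in [13], and the quadratic form which relates Selling's decomposition to Voronoi's first reduction, as in [14].

*Proof of Lemma 3.1 (a) and (b).* Let $4c_0>0$ be a lower bound for the eigenvalues of $D$ on $\overline\Omega$. Call the pair $\{i,j\}$, and the offset $e_{ij}$, *heavy* if $\rho_{ij}\ge c_0$. For a non-empty proper subset $I$ of $\{0,\dots,d\}$, the integer vector $v_I:=\sum_{i\in I}v_i=-\sum_{j\notin I}v_j$ is non-zero. Therefore

$$\sum_{i\in I,\ j\notin I}\rho_{ij}=|v_I|_D^2\ge4c_0 .$$

This sum has at most four terms, so one of the pairs is heavy. The heavy pairs thus form a connected graph on $\{0,\dots,d\}$. Since $e_{ij}+e_{jk}=e_{ik}$, every offset is a sum of at most $d$ heavy ones.

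By (2), $\rho_e|e|^2\le\operatorname{Tr}D$. This bounds the weights and the heavy offsets, hence all offsets, which proves (a). The family $(e_{10},\dots,e_{d0})$ is the basis of $\mathbb Z^d$ dual to $(v_1,\dots,v_d)$, so the $v_k$ are bounded as well, by Cramer's rule. The identity $z=\sum_{k=1}^d\langle v_k,z\rangle e_{k0}$ now gives (b). □

*Proof of Lemma 3.1 (c).* We use primes for the objects attached to $x'$. Let $Q:=\frac12\sum_{k=0}^dv_kv_k^\top$, which is bounded by the above. For $e\in\mathbb Z^d\setminus\{0\}$, the integers $\langle v_k,e\rangle$ sum to zero and are not all zero. Hence $\langle e,Qe\rangle$ is a positive integer, equal to $1$ exactly when $e\in E$. By (2),

$$2\operatorname{Tr}\big((Q-Q')D'\big)=\sum_e\rho_e'\big(\langle e,Qe\rangle-1\big)\ge\sum_{e\notin E}\rho'_e .$$

By symmetry, $\operatorname{Tr}((Q'-Q)D)\ge0$. Combining the two inequalities,

$$\sum_{e\notin E}\rho_e'\le2\operatorname{Tr}\big((Q-Q')(D'-D)\big)\le C|x-x'|. \tag{7}$$

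This proves (c) for $e\notin E$. For the offset $e_{ij}\in E$, we use (2) again:

$$\langle v_i,(D'-D)v_j\rangle=\frac12\sum_e(\rho_e'-\rho_e)\langle v_i,e\rangle\langle v_j,e\rangle .$$

The left side is $O(|x-x'|)$. So is the contribution of the terms $e\notin E$, by (7) and (a). Among the terms $e\in E$, only $e=\pm e_{ij}$ contribute, and their total is $\rho_{e_{ij}}-\rho'_{e_{ij}}$. This proves (c). □
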